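# Squeezing the Edges: A Short Proof of Smooth Optimization Transfer for Sparse Regularization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Many non-smooth sparsity penalties can be replaced by weight decay on a factorization of the parameters. Kolb, Müller, Bischl and Rügamer justify this with a transfer theorem: under general assumptions, the two problems have the same infimum and matching local minimizers. Their proof uses a separate argument for each of three assertions and an auxiliary lemma on set-valued product maps. We obtain all three assertions from one two-sided inequality between infima, with no lemmas and no metric estimates. We also shorten the verification of the assumptions, treating all fourteen parametrizations in their overview through one criterion. A counterexample shows that the regularization strength must be positive, as the original proof tacitly requires.

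## 1 Introduction and Background

Sparse models are often fitted with penalties that are not differentiable at zero, whereas most large-scale training software is built for gradient descent. Overparametrization reconciles the two, provided that it creates no new local solutions.

### 1.1 Sparse Penalties and Their Smooth Surrogates

**The $\ell_1$ penalty.** The least value of $u^2+v^2$ subject to $uv=\beta$ is $2|\beta|$. Writing $\beta=u\odot v$ as an entrywise product and penalizing the factors quadratically therefore reproduces the lasso [2, 3].

**Non-convex and grouped penalties.** Additional factors, real powers and factors shared within a group lead to $\ell_q$ and $\ell_{p,q}$ penalties. Kolb et al. [1] cover these constructions with a single result, their Theorem 1, which allows an arbitrary loss and additional unpenalized parameters. We cite the numbering of the accepted version of [1].

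### 1.2 Our Contributions

The theorem and the parametrizations are those of [1], and our concern is with their proofs. We

- derive the whole transfer theorem from inequality (2) below, by making three choices of the sets in it;
- reduce the verification of its assumptions to one property, which we check once for products and once for differences;
- give examples marking the limits of the theorem.

**Outline.** Section 2 contains the theorem and its complete proof. Section 3, on which that proof does not depend, treats Hadamard parametrizations. Section 4 compares the arguments with earlier ones, and Section 5 concludes. The lemmas of Section 3 are proved in Appendix A.

## 2 Set-Up and Proof of the Transfer Theorem

**Notation.** A neighborhood of a point is any set containing it in its interior. Every neighborhood of a pair contains a product of neighborhoods of its components. We put $\inf\emptyset=+\infty$ and $\|x\|_p=(\sum_i|x_i|^p)^{1/p}$ for $p>0$.

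**Set-up.** Let $\beta\in\mathbb R^d$ be the penalized parameters and $\psi\in\mathbb R^{d_\psi}$ the others. Given a map $\mathcal K:\mathbb R^{d_\xi}\to\mathbb R^d$ and non-negative real-valued functions $\mathcal L,\mathcal R_\beta,\mathcal R_\xi$, define

$$
\mathcal P(\psi,\beta)=\mathcal L(\psi,\beta)+\lambda\mathcal R_\beta(\beta),\qquad
\mathcal Q(\psi,\xi)=\mathcal L(\psi,\mathcal K(\xi))+\lambda\mathcal R_\xi(\xi).
\tag{1}
$$

The loss and the penalties need not be continuous. Write $S(\beta)$ for the set of global minimizers of $\mathcal R_\xi$ on the fiber $\mathcal K^{-1}(\beta)$. Call $\xi$ a *fiberwise local minimizer* if it locally minimizes $\mathcal R_\xi$ on the fiber containing it.

**Definition 1 (Equivalence [1, Definition 2]).** The objectives $\mathcal P$ and $\mathcal Q$ are *equivalent* when the following hold.

a) $\inf\mathcal P=\inf\mathcal Q$.

b) Each local minimizer $(\hat\psi,\hat\beta)$ of $\mathcal P$ lifts to a local minimizer $(\hat\psi,\hat\xi)$ of $\mathcal Q$ with $\mathcal K(\hat\xi)=\hat\beta$ and the same objective value.

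c) Each local minimizer $(\hat\psi,\hat\xi)$ of $\mathcal Q$ projects to a local minimizer $(\hat\psi,\mathcal K(\hat\xi))$ of $\mathcal P$ with the same objective value.

**Assumption 1 ([1, Assumption 1]).** The map $\mathcal K$ is a continuous surjection, and:

- **(A1)** $\mathcal R_\beta(\beta)=\min\{\mathcal R_\xi(\xi):\mathcal K(\xi)=\beta\}$ for every $\beta$.
- **(A2)** Every fiberwise local minimizer $\xi$ belongs to $S(\mathcal K(\xi))$.
- **(A3)** $S$ is lower hemicontinuous: if $U$ is a neighborhood of $\hat\xi\in S(\hat\beta)$, then $\{\beta:S(\beta)\cap U\neq\emptyset\}$ is a neighborhood of $\hat\beta$.

Condition (A2) spells out the requirement in [1] that constrained minima be global, in the sense used in their Appendix A.4.

**Theorem 1 (Optimization transfer [1, Theorem 1]).** *Let $\lambda>0$. Under Assumption 1, $\mathcal P$ and $\mathcal Q$ are equivalent. In b), every $\hat\xi\in S(\hat\beta)$ provides a lift.*

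*Proof.* Let $M=\bigcup_\beta S(\beta)$. By (A1), $\mathcal Q(\psi,\xi)\ge\mathcal P(\psi,\mathcal K(\xi))$, with equality for $\xi\in M$. Hence, for all sets $W\subseteq\mathbb R^{d_\psi}$ and $U\subseteq\mathbb R^{d_\xi}$,

$$
\boxed{\;\inf_{W\times\mathcal K(U)}\mathcal P\;\le\;\inf_{W\times U}\mathcal Q\;\le\;\inf_{W\times\mathcal K(U\cap M)}\mathcal P\;}
\tag{2}
$$

where the last term is just the infimum of $\mathcal Q$ over $W\times(U\cap M)$.

a) Take $W$ and $U$ to be the whole spaces. Since $\mathcal K(M)=\mathbb R^d$, both outer terms equal $\inf\mathcal P$.

b) Let $(\hat\psi,\hat\beta)$ minimize $\mathcal P$ on a neighborhood $W\times V$, and let $\hat\xi\in S(\hat\beta)$. By continuity, $U=\mathcal K^{-1}(V)$ is a neighborhood of $\hat\xi$. The left half of (2) gives $\mathcal Q\ge\mathcal P(\hat\psi,\hat\beta)=\mathcal Q(\hat\psi,\hat\xi)$ on $W\times U$.

c) Let $(\hat\psi,\hat\xi)$ minimize $\mathcal Q$ on a neighborhood $W\times U$, and put $\hat\beta=\mathcal K(\hat\xi)$. With $\hat\psi$ fixed, the loss is constant on $\mathcal K^{-1}(\hat\beta)$. As $\lambda>0$, the point $\hat\xi$ is a fiberwise local minimizer, so $\hat\xi\in S(\hat\beta)$ by (A2). By (A3), $\mathcal K(U\cap M)=\{\beta:S(\beta)\cap U\ne\emptyset\}$ is a neighborhood of $\hat\beta$. The right half of (2) gives $\mathcal P\ge\mathcal Q(\hat\psi,\hat\xi)=\mathcal P(\hat\psi,\hat\beta)$ on $W\times\mathcal K(U\cap M)$. ∎

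The proof applies unchanged when the three parameter spaces are arbitrary topological spaces.

**Remark 1 (The case $\lambda=0$).** The set-up of [1] admits $\lambda=0$, and our proofs of a) and b) include this value. Assertion c) is then false, and the proof in [1] needs $\lambda>0$ where it multiplies a strict inequality by $\lambda$.

For a counterexample, take $\mathcal K(u,\nu)=\nu u$ on $\mathbb R^2\times\mathbb R$ and $\mathcal R_\xi=\|u\|_2^2+\nu^2$. Assumption 1 holds by Corollary 1 below. With $\lambda=0$ and $\mathcal L(\beta)=\beta_1^2+(1-\beta_2^2)^2$,

$$
\mathcal Q(u,\nu)=1+\nu^2(u_1^2-2u_2^2)+\nu^4u_2^4 .
$$

Thus $((1,0),0)$ locally minimizes $\mathcal Q$. Its image $\beta=0$ does not locally minimize $\mathcal P$, since $\mathcal P(0,t)=(1-t^2)^2$.

**Remark 2 (Both steps in c) are needed).** Let $\mathcal K(u,v)=u$ and $\lambda=1$. In each example below, $\mathcal R_\beta=0$ and $(0,2)$ locally minimizes $\mathcal Q$.

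- For $\mathcal R_\xi=\min\{v^2,1\}$ and $\mathcal L=0$, only (A2) fails, and $\mathcal Q(0,2)\neq\mathcal P(0)$.
- For $\mathcal R_\xi=u^2v^2$ and $\mathcal L=(1-\beta^2)^2$, only (A3) fails, and $0$ is a strict local maximizer of $\mathcal P$.

## 3 Verifying the Assumption for Hadamard Parametrizations

In this section, $\mathcal K$ is a continuous surjection and $\mathcal R_\xi$ is a sum of squared coordinates with positive weights. Conditions (A1)–(A3) can then be checked together.

**Definition 2 (Section property).** The pair $(\mathcal K,\mathcal R_\xi)$ has the *section property* for a function $\rho$ if every fiberwise local minimizer lies in the range of some continuous map $s:\mathbb R^d\to\mathbb R^{d_\xi}$ satisfying $\mathcal K\circ s=\mathrm{id}$ and $\mathcal R_\xi\circ s=\rho$.

**Lemma 1.** *The section property for $\rho$ implies Assumption 1 with $\mathcal R_\beta=\rho$.*

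### 3.1 Products and Powers

Consider one group $\beta\in\mathbb R^n$. Take vector factors $x_1,\dots,x_I\in\mathbb R^n$ with exponents $a_t>0$, and scalar factors $y_1,\dots,y_J$ with exponents $b_r>0$, where $I\ge1$ and $J\ge0$. Set

$$
\mathcal K(\xi)_i=\prod_{t=1}^I[x_{ti}]^{a_t}\prod_{r=1}^J[y_r]^{b_r},\qquad
\mathcal R_\xi(\xi)=\sum_t a_t\|x_t\|_2^2+\sum_r b_ry_r^2.
\tag{3}
$$

For each factor, $[z]^a$ is a fixed choice of either $\operatorname{sign}(z)|z|^a$ or $|z|^a$, and $x_1$ uses the signed version. Integer powers are of this form. Put $k_1=\sum_ta_t$, $k_2=\sum_rb_r$ and $k=k_1+k_2$.

**Lemma 2.** *The pair (3) has the section property for $\rho(\beta)=k\|\beta\|_{2/k_1}^{2/k}$.*

### 3.2 Differences

Let $k\ge2$ be an integer. Take either $F(u)=u_1\cdots u_k$ on $\mathbb R^k$ with $c=k$, or $F(u)=u^k$ on $\mathbb R$ with $c=1$. Set

$$
\mathcal K(u,v)=F(u)-F(v),\qquad\mathcal R_\xi(u,v)=\|u\|_2^2+\|v\|_2^2.
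\tag{4}
$$

**Lemma 3.** *The pair (4) has the section property for $\rho(\beta)=c|\beta|^{2/k}$.*

### 3.3 The Induced Regularizers

**Table 1.** The fourteen parametrizations of [1, Table 1], one block at a time. The factor $k$ for GHPowP$_{k_1,k}$ follows [1, Lemma 17].

| Name in [1] | Instance | Induced penalty per block |
|---|---|---|
| HPP, HPP$_k$ | (3), $n=1$, $a=(1,\dots,1)$, $J=0$ | $k\lvert\beta\rvert^{2/k}$ |
| HPP$_k^{shared}$, HPowP$_k$ | (3), $n=1$, $a=(1,k-1)$, $J=0$ | $k\lvert\beta\rvert^{2/k}$ |
| Powerpropagation | (3), $n=1$, $a=(k)$, $J=0$, penalty divided by $k$ | $\lvert\beta\rvert^{2/k}$ |
| GHPP, GHPP$_k$, GHPP$_{k_1,k}$ | (3), all exponents $1$ | $k\lVert\beta\rVert_{2/k_1}^{2/k}$ |
| GHPowP$_k$, GHPowP$_{k_1,k}$ | (3), $a=(k_1)$, $b=(k_2)$ | $k\lVert\beta\rVert_{2/k_1}^{2/k}$ |
| Adjusted GHPP | $\nu u$ with penalty $\lVert u\rVert_2^2+n\nu^2$ | $2\sqrt n\,\lVert\beta\rVert_2$ |
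| HDP$_k$ | (4), $c=k$ | $k\lvert\beta\rvert^{2/k}$ |
| HDP, HDP$_k^{shared}$ | (4), $c=1$ | $\lvert\beta\rvert^{2/k}$ |

**Corollary 1.** *Each parametrization in Table 1 satisfies Assumption 1, with $\mathcal R_\beta$ the sum of the listed penalties over all blocks. Hence $\mathcal P$ and $\mathcal Q$ are equivalent for every loss and every $\lambda>0$.*

*Proof.* The section property survives multiplication of both penalties by a positive constant and invertible linear changes of $\xi$. Substituting $(u,\nu)=(n^{1/4}u',n^{-1/4}\nu')$ turns the adjusted GHPP into the GHPP with its penalty multiplied by $\sqrt n$. Lemmas 2 and 3 therefore cover every block. A fiberwise local minimizer of the full problem is one in each block, and the corresponding sections can be concatenated. Now apply Lemma 1 and Theorem 1. ∎

**Remark 3 (Flat penalties).** Condition (A2) does have to be checked. The surrogate for the minimax concave penalty in [1, Remark 2] includes $\mathcal K(u,v)=uv$ and $\mathcal R_\xi=g((u^2+v^2)/2)$, where $g(t)=t-t^2/4$ for $t\le2$ and $g(t)=1$ otherwise. Here $\mathcal R_\beta(\beta)=g(|\beta|)$.

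For $\mathcal L=(\beta-1)^2$ and $\lambda=1$, we have $\mathcal Q=(uv-1)^2+1$ near $(4,1/4)$, so this point is a local minimizer. However, $\mathcal P'(1)=1/2$. This surrogate violates (A2), and the equivalence asserted for it in [1] fails.

## 4 Related Work

**Comparison to the original proof.** The only earlier proof of the general theorem that we know is the one in [1]. It is also elementary, and the assumptions play the same roles there as here. The simplification comes from comparing infima over arbitrary product sets. The global and local assertions then become cases of one inequality, and $\psi$ needs no separate treatment.

**Table 2.** Components of the two treatments.

| Task | Kolb et al. [1] | This paper |
|---|---|---|
| Assertion a) | Interchange of infima | (2) on the whole spaces |
| Assertion b) | Lemma 3, an $\varepsilon$–$\delta$ argument | Left half of (2) |
| Assertion c) | Lemma 4, two arguments by contradiction | (A2) and right half of (2) |
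| Parameters $\psi$ | Lemma 18, hemicontinuity of a product map | The same $W$ throughout (2) |
| Checking Assumption 1 | Ten lemmas for (A1), Lemma 6 for (A3) | Lemmas 1–3, which also give (A2) |

**Statistics and deep learning literature.** Hoff [3, Lemmas 1 and 2] gives short proofs of a) and c) for ungrouped products. The observation that the loss is constant on fibers, which begins our step c), appears there and in [1]. Hoff then uses openness of $\mathcal K$, which Assumption 1 does not provide. Other special cases are treated in [4–7], and the recent work [8] quotes the equivalence from [1, 3].

Balancing factors by rescaling or first-order conditions is a known device [3, 4, 6, 7, 9]. Fixing signs while magnitudes vary is taken from the proof of [1, Lemma 6]. In Lemma 2, we use the first factor as a free coordinate, which removes their case distinction for zero entries. Existence of a minimizer replaces their applications of the AM–GM inequality.

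**Optimization literature.** Equality of infima under partial minimization is classical [10, Chapter 1]. Local openness is known to transfer local minimizers [11], and Levin et al. [12, Theorem 2.3] show that it characterizes this property for smooth lifts. Our use of the right half of (2) is the openness argument for the restriction of $\mathcal K$ to $M$. Benko and Mehlitz [13] study artificial local minimizers caused by auxiliary variables. The principle that critical points of the norm on a rescaling orbit are global minimizers goes back to Kempf and Ness [14]; see [15, Appendix F.2] for a recent version for tensor networks. Our proofs invoke none of these results.

## 5 Summary and Discussion

On every product set, the infimum of the surrogate lies between two infima of the original objective. Applied to the whole space and to neighborhoods, this gives the transfer theorem with no regularity assumption on the loss. For Hadamard parametrizations, continuous sections through the fiberwise local minimizers supply all of its assumptions together. As in [1], the theorem concerns minimizers, and saddle points and convergence of algorithms require further arguments.

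## Appendix A: Proofs of the Lemmas

### A.1 Proof of Lemma 1

A fiberwise local minimizer over $\beta$ has the form $s(\beta)$, so its penalty is $\rho(\beta)$. Each fiber is closed and nonempty, and $\mathcal R_\xi$ has compact sublevel sets. The fiber therefore has a global minimizer, which is in particular a local one. Thus the minimum is $\rho(\beta)$, and all fiberwise local minimizers attain it. This proves (A1) and (A2).

Given $\hat\xi\in S(\hat\beta)$, take a section $s$ through it. Then $s(\beta)\in S(\beta)$ for all $\beta$. For any neighborhood $U$ of $\hat\xi$, the set in (A3) therefore contains the neighborhood $s^{-1}(U)$ of $\hat\beta$. ∎

### A.2 Proof of Lemma 2

The map $\mathcal K$ is continuous. Setting all entries outside $x_1$ to one shows that it is onto.

Let $\xi$ be a fiberwise local minimizer. For $t\geq2$, multiplying $x_{1i}$ by $e^{\tau/a_1}$ and $x_{ti}$ by $e^{-\tau/a_t}$ preserves $\mathcal K$. So does multiplying all of $x_1$ by $e^{\tau/a_1}$ and $y_r$ by $e^{-\tau/b_r}$. The derivatives of $\mathcal R_\xi$ at $\tau=0$ must vanish, which gives

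$$
x_{ti}^2=x_{1i}^2,\qquad y_r^2=\|x_1\|_2^2 .
$$

Hence, for a suitable fixed choice of signs, $\xi$ lies in the range of the continuous map $E$ on $\mathbb R^n$ defined by

$$
E(z):\qquad x_1=z,\qquad x_{ti}=\pm|z_i|\ \ (t\ge2),\qquad y_r=\pm\|z\|_2 .
$$

Let $h=\mathcal K\circ E$. There are signs $\sigma_i\in\{-1,1\}$, independent of $z$, such that

$$
h(z)_i=\sigma_i\operatorname{sign}(z_i)\,|z_i|^{k_1}\|z\|_2^{k_2},
\qquad\text{and so}\qquad
\|h(z)\|_{2/k_1}=\|z\|_2^k .
\tag{5}
$$

For $\beta\ne0$, the unique solution of $h(z)=\beta$ is

$$
z_i=\sigma_i\operatorname{sign}(\beta_i)\Big(|\beta_i|\big/\|\beta\|_{2/k_1}^{k_2/k}\Big)^{1/k_1}.
$$

Indeed, (5) forces this formula. Conversely, the formula gives $\|z\|_2=\|\beta\|_{2/k_1}^{1/k}$ and then $h(z)=\beta$. The norm identity in (5) also shows that $h^{-1}(0)=0$ and that $h^{-1}$ is continuous there.

Thus $s=E\circ h^{-1}$ is continuous, passes through $\xi$, and satisfies $\mathcal K\circ s=\mathrm{id}$. Finally, $\mathcal R_\xi(E(z))=k\|z\|_2^2=\rho(h(z))$, so $\mathcal R_\xi\circ s=\rho$. ∎

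### A.3 Proof of Lemma 3

The continuous map $\mathcal K$ is onto because $F$ takes every non-negative value. Let $(u,v)$ be a fiberwise local minimizer over $\hat\beta$. Put $q=2/k$, $A=F(u)$ and $B=-F(v)$, so that $A+B=\hat\beta$.

We have $\|u\|_2^2=c|A|^q$ and $\|v\|_2^2=c|B|^q$. This is immediate for $F(u)=u^k$. For the product, the rescaling in A.2 shows that the entries of $u$ have equal magnitudes, and likewise those of $v$.

We claim that $\mathcal R_\xi(u,v)=c|\hat\beta|^q$. This is clear if $AB=0$. Otherwise, for small $|\tau|$, multiply $u$ by $(1+\tau/A)^{1/k}$ and $v$ by $(1-\tau/B)^{1/k}$. The point stays in its fiber, and its penalty becomes

$$
c\big(|A+\tau|^q+|B-\tau|^q\big),
$$

which must have a local minimum at $\tau=0$. For $k>2$, this is impossible by strict concavity. For $k=2$, the slope $c(\operatorname{sign}A-\operatorname{sign}B)$ must vanish, so $|A|+|B|=|\hat\beta|$. This proves the claim.

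If $\hat\beta\ne0$, define

$$
s(\beta)=|\beta/\hat\beta|^{1/k}\cdot
\begin{cases}(u,v),&\beta\hat\beta\ge0,\\ (v,u),&\beta\hat\beta<0.\end{cases}
$$

This map is continuous and passes through $(u,v)$. Homogeneity gives $\mathcal K\circ s=\mathrm{id}$ and $\mathcal R_\xi\circ s=\rho$. If $\hat\beta=0$, the claim forces $(u,v)=0$. This point lies on the section constructed from any minimizer of the fiber over $1$. ∎
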